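# On the Complexity of the MinPA and MPA Problems with Prescribed Tables and Free Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding an assignment of lowest probability in a probabilistic network, the *MinPA problem*, is NP-hard, as is finding one of highest probability, the *MPA problem*. We ask which conditional probability tables are responsible, and whether they are the same for both. We fix any set of tables over finitely many finite domains, and leave the digraph and the priors of its roots free. We show that each problem, with or without observations, is then either solvable in polynomial time or NP-hard. For strictly positive binary tables we give explicit criteria. With observations, any such table that depends on two parents makes the MPA problem NP-hard, whereas the MinPA problem is polynomial for bipartite noisy-OR networks with tables written in full. For the MPA problem without observations and with general tables, no algorithm can tell the two sides of the dichotomy apart unless P = NP.

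## 1 INTRODUCTION

A probabilistic network defines the probability of an assignment as a product of table entries, one for each variable. The assignment with the largest product is the usual notion of a best explanation. The assignment with the smallest product is the scenario that the model comes closest to ruling out.

S. Shimony proved that the MPA problem is NP-hard [1]. H. Bodlaender, F. van den Eijkhof and L. van der Gaag gave a proof that uses no observations and only a few fixed tables [2]. They also introduced the MinPA problem, and showed that one construction makes both problems hard. Their result suggests a question: which tables make these problems hard, and does the symmetry between the two survive a restriction of the tables?

The known tractable cases mostly bound the treewidth or the probability sought [2, 3]. F. Cozman and D. Mauá studied restrictions on the language in which tables are specified [4]. Complete classifications are known for valued constraint satisfaction, which corresponds to undirected models: for Boolean variables [5], for languages with all unary costs [6, 7], and, by reduction to ordinary constraint satisfaction, in general [8]. These do not answer our question, because a network is acyclic and each of its variables is the child in exactly one table. Parity gates that err with a fixed probability, for example, give an NP-hard constraint language. Yet a network of such gates without observations is optimised greedily.

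In this paper, we prove a dichotomy for every set of tables over finitely many finite domains, provided that roots may have arbitrary positive priors. It covers both problems, with and without observations, and it allows zero entries. On the tractable side, a linear programming bound lets a search in topological order, like that of [2], run without backtracking. We use the theorems of R. Takhanov [6] and of V. Kolmogorov and S. Živný [7]. The new step is to show that the linear program is exact even though the tables themselves need not belong to any tractable language. For strictly positive binary tables we then list all tractable cases, and find that the symmetry between the two problems fails.

Section 2 recalls what we need on constraint satisfaction, and Section 3 defines our problems. Section 4 proves the dichotomy. Section 5 locates its border for positive binary tables and shows that, for the MPA problem without observations, the border is undecidable in general unless P = NP. Section 6 concludes.

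## 2 PRELIMINARIES

Let $\mathcal R$ be a set of relations on a finite set $D$. An instance of MINHOM($\mathcal R$) has variables $z$, constraints that apply relations from $\mathcal R$ to tuples of variables, and costs $u_z: D\to\mathbb N$. The task is to satisfy all constraints at minimum total cost.

An operation on $D$ *preserves* a relation if, applied coordinatewise to tuples of the relation, it yields a tuple of the relation. We call $\mathcal R$ *tame* if MINHOM is polynomially solvable for each of its finite subsets, with costs in binary, and all its relations are preserved by operations $\sqcap$, $\sqcup$, mn and mj such that, for all $a,b\in D$:

- $(a\sqcap b,\ a\sqcup b)$ equals $(a,b)$ or $(b,a)$;
- if $a\sqcap b\ne b\sqcap a$, then $\mathrm{mn}(a,a,b)=\mathrm{mn}(a,b,a)=\mathrm{mn}(b,a,a)=b$;
- $\mathrm{mj}(a,a,b)=\mathrm{mj}(a,b,a)=\mathrm{mj}(b,a,a)=a$.

**Theorem 2.1** ([6]; [7, Corollary 12 of the arXiv version]) *If $\mathcal R$ is not tame, then* MINHOM *is NP-hard for some finite subset of $\mathcal R$, even with costs in unary.*

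The operations $\sqcap$, $\sqcup$ and mn are those of [7]; the majority operation mj comes from [6]. We use the following property of the latter [9]: a relation preserved by mj contains every tuple whose projections on one or two coordinates lie in the corresponding projections of the relation.

For a function $f$ with values in $\mathbb R\cup\{\infty\}$, we write $\operatorname{dom}f$ for the set where $f$ is finite and $\operatorname{opt}f$ for the set of its minimisers. Given a list $\mu$ of distributions, one for each argument, $\bar f(\mu)$ denotes the least expectation of $f$ under a joint distribution with marginals $\mu$.

A real function on $\{0,1\}^k$ is *submodular* if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ for all $x,y$, and *modular* if equality always holds. It suffices to check these conditions on two-dimensional faces. Submodularity is preserved by sums, by fixing an argument, and by minimising over an argument.

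## 3 DEFINITIONS

We fix finitely many disjoint finite *domains*, with union $D$. A *table* $T$ specifies a domain for a child and for each of $k\ge0$ parents. For each assignment $x$ to the parents, it gives a rational distribution $T(\cdot\mid x)$ for the child.

**Definition 3.1** *Let $\mathcal T$ be a finite or infinite set of tables. A network is* over $\mathcal T$ *if each variable either has a table from $\mathcal T$, applied to distinct parents, or is a root with an arbitrary strictly positive rational prior.*

**Definition 3.2** *The following problems take a network over $\mathcal T$, with its tables written in full as fractions of binary integers.*

*a.* MINPA($\mathcal T$) *asks for an assignment to all variables that has least probability among those consistent with given observations.*

*b.* MPA($\mathcal T$) *asks for such an assignment of greatest probability.*

*c.* MINPA$_0$($\mathcal T$) *and* MPA$_0$($\mathcal T$) *are the same problems without observations.*

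We treat the four problems together. The *range* of a variable is its domain or, if it is observed, just the observed value. Only assignments within the ranges are considered. The *cost* of an entry is $c_T(x,y)=\log T(y\mid x)$ for the MinPA problems, and $c_T(x,y)=-\log T(y\mid x)$ for the MPA problems, with logarithms to base 2. Each problem then asks for an assignment of least total cost.

A MinPA instance with a zero entry within the ranges is solved by any assignment that uses this entry. We exclude such instances from now on. All costs therefore lie in $\Lambda\cup\{\infty\}$, where $\Lambda=\{\log r: r\in\mathbb Q,\ r>0\}$. The set $\Lambda$ is an additive group that contains the integers and is dense in $\mathbb R$.

## 4 COMPLEXITY OF THE PROBLEMS

Throughout this section we fix $\mathcal T$ and one of the four problems. Section 4.1 associates a set of relations with the problem, and shows that the problem is NP-hard if this set is not tame. Section 4.2 derives properties of the tame case, on which Section 4.3 bases an algorithm.

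### 4.1 Gadgets and hardness

A *gadget* is an instance of the problem with a list of distinct roots with free priors, called *terminals*. Its *cost function* maps an assignment to the terminals to the least cost of an extension to all variables. Let $\mathcal W$ consist of all such functions that are not identically $\infty$, shifted by arbitrary constants from $\Lambda$. We put
$$\mathcal R=\{\operatorname{dom}f,\ \operatorname{opt}f : f\in\mathcal W\}.$$

The set $\mathcal W$ is closed under three operations:

- adding a $\Lambda$-valued function of one argument, by changing a prior;
- multiplying by a positive integer, by gluing copies of a gadget at their terminals and adjusting the priors;
- minimising over an argument, by removing a terminal from the list.

**Proposition 4.1** *If $\mathcal R$ is not tame, then the problem is NP-hard.*

**Proof.** We reduce from MINHOM for the finite subset given by Theorem 2.1. Let $r$ be its largest arity. For a given instance, let $U=\sum_z\max u_z$.

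We first ensure that no constraint repeats a variable. Replace each variable by $N=r|D|(U+1)$ copies with the same costs, and impose each constraint on all corresponding tuples of distinct copies. A solution of cost $t$ yields a solution of cost $Nt$. Conversely, take a solution of the new instance, of cost $t'$. Give each original variable the cheapest value that at least $r$ of its copies take. This satisfies the original constraints, at a cost $t$ with $t'\ge(N-r|D|)t>N(t-1)$. The old optimum is thus the new one divided by $N$ and rounded up. From here on, $U$ refers to the new instance, and $m$ is its number of constraints.

For each relation $R$, fix $f_R\in\mathcal W$ with minimum 0 such that $R$ is $\operatorname{dom}f_R$ or $\operatorname{opt}f_R$. Let the integer $M$ bound the finite values of these functions, and let $K=mM+1$. Choose a polynomially bounded $L$ such that $L$ times any positive value of these functions is at least $K(U+1)$.

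Make each variable $z$ a root. For each constraint, glue onto its variables one copy of the gadget in the dom case, and $L$ copies in the opt case. The range of $z$ is the intersection of the ranges of the terminals glued to it. If this is empty, the instance has no solution; unconstrained variables are optimised separately. Finally, add $Ku_z$ to the cost of $z$ through its prior.

This gives an instance of polynomial size. Up to a known constant, a solution of cost $t$ now costs between $Kt$ and $Kt+mM$, and a non-solution costs at least $K(U+1)$. Hence, for $t\le U$, a solution of cost at most $t$ exists if and only if the network has an assignment of cost at most $Kt+mM$. □

### 4.2 Properties of the tame case

We assume in this subsection and the next that $\mathcal R$ is tame. The inequality in our first lemma is the one on which [7] builds its graph of pairs.

**Lemma 4.2** *Let $g\in\mathcal W$ have two arguments, and suppose that*
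$$g(a,b)+g(a',b')<g(a,b')+g(a',b).$$

*a. We have $a\sqcap a'=a$ if and only if $b\sqcap b'=b$, and $a'\sqcap a=a'$ if and only if $b'\sqcap b=b'$.*

*b. If $g(a,b')$ or $g(a',b)$ is finite, then $\sqcap$ is commutative on $\{a,a'\}$ and on $\{b,b'\}$.*

**Proof.** The inequality implies that $a\ne a'$ and $b\ne b'$. By adding unary functions, we make $g(a,b)=g(a',b')=0$. For any $t\in\Lambda$, we can further add $t$ to $g(a,b')$ and subtract it from $g(a',b)$. All other pairs can then be made expensive. As $g(a,b')+g(a',b)>0$, a suitable $t$ gives $\operatorname{opt}g=\{(a,b),(a',b')\}$. This relation is preserved by $\sqcap$, which proves *a*.

For *b*, assume by symmetry that $g(a,b')$ is finite. Taking $t=-g(a,b')$ gives $\operatorname{opt}g=\{(a,b),(a,b'),(a',b')\}$. By *a*, the operation $\sqcap$ is commutative on both pairs or on neither. In the latter case, mn maps these three tuples to $(a',b)$, a contradiction. □

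**Lemma 4.3** *Let $g\in\mathcal W$ have two arguments, and let $Q$ be a distribution on $\operatorname{dom}g$. Suppose that, for any two points in the support of $Q$, exchanging their second coordinates does not lower the sum of their $g$-values. Then $Q$ minimises the expectation of $g$ among all distributions with its marginals.*

**Proof.** Suppose that some $P$ with the same marginals does better. Decomposing $P-Q$ into alternating cycles, we find points $(a_1,b_1),\dots,(a_m,b_m)$ in the support of $Q$, with distinct $a_s$ and distinct $b_s$, such that
$$\sum_s g(a_s,b_{s+1})<\sum_s g(a_s,b_s).$$
Indices are taken modulo $m$. Choose such points with $m$ minimal. By assumption, $m\ge3$.

We can choose reals $\alpha_s,\beta_t$ and $\varepsilon>0$ such that $w(s,t)=g(a_s,b_t)+\alpha_s+\beta_t$ satisfies $w(s,s)=0$ and $w(s,s+1)=-\varepsilon$. For $t\notin\{s,s+1\}$, the cycle $t,t+1,\dots,s$ has fewer than $m$ points, so minimality gives $w(s,t)\ge0$. It follows that
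$$w(s,s+1)+w(t,t+1)<w(s,t+1)+w(t,s+1)\quad\text{for } t\ne s,$$
$$w(s+1,s+1)+w(t,t+1)<w(s+1,t+1)+w(t,s+1)\quad\text{for } t\ne s,s+1.$$
The same inequalities hold for $g$, since the $\alpha$'s and $\beta$'s cancel.

By Lemma 4.2.*a*, for $t\ne s,s+1$, the operation $\sqcap$ selects the same position from $(a_s,a_t)$ as from $(b_{s+1},b_{t+1})$, and hence as from $(a_{s+1},a_t)$. The same holds with the arguments reversed. Fix $t$ and let $s$ run from $t+1$ to $t-2$. We find that the truth of $a_s\sqcap a_t=a_t$ is the same for all $s\ne t$, and so is that of $a_t\sqcap a_s=a_t$.

In the first inequality with $s=t+1$, the term $w(s,t+1)$ is finite. By Lemma 4.2.*b*, the two truth values are therefore equal. So each $a_t$ is either selected against all other $a_s$, in both orders, or never selected. Of any two indices, exactly one must be of the first kind. This is impossible for $m\ge3$. □

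**Lemma 4.4** *Let $f\in\mathcal W$, and let $R\subseteq\operatorname{dom}f$ be preserved by $\sqcap$ and $\sqcup$. If some distribution on $R$ has marginals $\mu$, then $\bar f(\mu)$ is attained by a distribution on $R$.*

**Proof.** For one argument there is nothing to prove. Otherwise, let $P$ attain $\bar f(\mu)$. By linear programming duality, there are unary functions $u_j$ such that $f(x)\ge\sum_j u_j(x_j)$ everywhere, with equality on the support of $P$. The dual constraints have integer coefficients, so we may take the values of the $u_j$ to be rational combinations of values of $f$. For some positive integer $N$, the function $g=N(f-\sum_ju_j)$ thus lies in $\mathcal W$. It is non-negative and vanishes on the support of $P$. Let $g_{jk}\in\mathcal W$ result from minimising $g$ over all arguments except the $j$th and the $k$th.

Let $x,y\in R$. On coordinates $j$ and $k$, the tuples $x\sqcap y$ and $x\sqcup y$ consist of the same two pairs as $x$ and $y$, or of these pairs with $x_k$ and $y_k$ exchanged.

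- If the exchange raises the sum of the $g_{jk}$-values, then it does not occur, by Lemma 4.2.*a*.
- If it lowers the sum, apply Lemma 4.2 to $(a,b)=(x_j,y_k)$ and $(a',b')=(y_j,x_k)$. The tuple $x\sqcap y$ projects to $(a\sqcap a',\,b'\sqcap b)=(a\sqcap a',\,b\sqcap b')$, which is $(a,b)$ or $(a',b')$. So the exchange does occur.

Among the distributions on $R$ with marginals $\mu$, choose $Q$ to minimise $\sum_{j<k}\mathbb E_Q\,g_{jk}$. Moving equal mass from $x$ and $y$ to $x\sqcap y$ and $x\sqcup y$ keeps the marginals and raises no term. It strictly lowers any term for which the exchange is profitable. Hence every two-coordinate marginal of $Q$ meets the condition of Lemma 4.3, and $\mathbb E_Q\,g_{jk}\le\mathbb E_P\,g_{jk}=0$.

Every tuple in the support of $Q$ therefore has all its binary projections in those of $\operatorname{opt}g$. As mj preserves $\operatorname{opt}g$, the tuple lies in $\operatorname{opt}g$. We conclude that $\mathbb E_Qf=\sum_j\mathbb E_{\mu_j}u_j=\mathbb E_Pf$. □

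### 4.3 The algorithm

Consider an instance with topological sort $V_1,\dots,V_n$. Let $\pi(i)$ list the parents of $V_i$, and let $c_i$ give the costs of its table. The least cost of completing an assignment to the first $i$ variables is the function $f_i$ defined by $f_n=0$ and
$$f_{i-1}(x)=\min_y\,\bigl[c_i(x_{\pi(i)},y)+f_i(x,y)\bigr].$$
Replacing $V_1,\dots,V_i$ by terminals with uniform priors shows that $f_i\in\mathcal W$, unless $f_i$ is identically $\infty$. Let $R_i=\operatorname{dom}f_i$. Let $K_i$ be the polytope of the lists of marginals of distributions on $R_i$.

**Lemma 4.5** *In polynomial time, we can either find that all assignments have infinite cost, or obtain polynomial-time procedures for linear optimisation over all $K_i$.*

**Proof.** A non-empty $R_i$ is determined by its unary and binary projections. These lie among the finitely many relations of arity at most two in $\mathcal R$. Once they are known, linear optimisation over $K_i$ is a tractable MINHOM problem. In particular, we can test whether a partial assignment extends to a tuple of $R_i$.

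We compute the projections for decreasing $i$, starting from the full product $R_n$. A partial assignment extends to $R_{i-1}$ if and only if it is consistent with some finite entry of $c_i$ and, together with that entry, extends to $R_i$. This takes one test per entry. For $i=1$, the same test decides whether $f_0$ is finite. □

Assume that $f_0$ is finite. For $i\ge1$ and $\mu=(\mu_1,\dots,\mu_i)\in K_i$, let $L_i(\mu)$ be the value of the following linear program, with unknown distributions $\mu_j$ and $\nu_j$ for $j>i$:

> minimise $\sum_{j>i}\mathbb E_{\nu_j}c_j$, subject to the conditions that, for all $j>i$, the distribution $\nu_j$ is supported on $\operatorname{dom}c_j$ and has marginals $(\mu_{\pi(j)},\mu_j)$, and that $(\mu_1,\dots,\mu_j)\in K_j$.

For three of our four problems, the $R_j$ are full products and the last condition is void. The program is then the standard relaxation, whose power for valued constraints is characterised in [10]. That characterisation concerns the individual cost functions $c_j$, about which we know little. Our proof instead gives each variable a private copy of its parents, and then uses Lemma 4.4 to merge the copies with the originals.

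**Proposition 4.6** *For all $i\ge1$ and $\mu\in K_i$, we have $L_i(\mu)=\bar f_i(\mu)$.*

**Proof.** Take a distribution that attains $\bar f_i(\mu)$, and complete each of its tuples optimally. The marginals of the result are feasible for the program, so $L_i(\mu)\le\bar f_i(\mu)$.

We prove the converse by downward induction, the case $i=n$ being trivial. Take $\mu\in K_{i-1}$ and a feasible solution for $L_{i-1}(\mu)$, of value $v$. By induction, there is a distribution $P$ on pairs $(x,y)$, with marginals $(\mu,\mu_i)$, such that
$$v\ge\mathbb E_{\nu_i}c_i+\mathbb E_Pf_i.$$
Introduce new terminals $x'$ to serve as the parents of $V_i$, with the same ranges as the original parents. This gives a gadget with cost function
$$g(x,x')=\min_y\,\bigl[c_i(x',y)+f_i(x,y)\bigr],$$
so $g\in\mathcal W$. Draw $y$ from $\mu_i$. Given $y$, draw $x$ according to $P$ and $x'$ according to $\nu_i$. The pair $(x,x')$ has marginals $(\mu,\mu_{\pi(i)})$, and the expectation of $g$ is at most $v$. Hence $\bar g(\mu,\mu_{\pi(i)})\le v$.

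Now let $R=\{(x,x_{\pi(i)}):x\in R_{i-1}\}$. On $R$, the function $g$ equals $f_{i-1}$ and is finite. The relation $R$ is preserved by $\sqcap$ and $\sqcup$, because $R_{i-1}$ is. Since $\mu\in K_{i-1}$, it carries a distribution with marginals $(\mu,\mu_{\pi(i)})$. Lemma 4.4 now gives $\bar f_{i-1}(\mu)=\bar g(\mu,\mu_{\pi(i)})\le v$. □

**Theorem 4.7** *Let $\mathcal T$ be any set of tables over finitely many finite domains, and let roots have arbitrary positive priors. Each of* MINPA($\mathcal T$), MPA($\mathcal T$), MINPA$_0$($\mathcal T$) *and* MPA$_0$($\mathcal T$) *is solvable in polynomial time if its set $\mathcal R$ is tame, and is NP-hard otherwise.*

**Proof.** Hardness is Proposition 4.1. In the tame case we apply Lemma 4.5. If all assignments have infinite cost, any of them is optimal.

Otherwise, we assign $V_1,\dots,V_n$ in order. At step $i$, we consider the values of $V_i$ that yield a tuple $x\in R_i$ of finite cost. We choose one that minimises the cost of $x$ plus $L_i$ at the point masses of $x$. By Proposition 4.6, this sum is the cost of the best assignment that extends $x$. The final assignment is therefore optimal.

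It remains to perform these steps exactly. Each $K_j$ is a 0/1-polytope over which we can optimise, so we can also separate over it in polynomial time. The ellipsoid method then solves the linear program for any rational objective in polynomial time [11].

Let $\Delta$ be the product of the denominators of all entries. The probability of any assignment is a multiple of $1/\Delta$, so distinct finite total costs differ by at least $\log(1+1/\Delta)\ge1/\Delta$. We round each finite cost to within $1/(4n\Delta)$, which takes polynomially many bits. This changes each compared quantity by at most $1/(4\Delta)$, so every choice remains optimal. □

## 5 THE BORDER OF TRACTABILITY

Theorem 4.7 refers to infinitely many gadgets. In this section we replace it by conditions on single tables in the positive binary case. We then show that no effective criterion can cover all cases, unless P = NP.

### 5.1 Binary variables

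Let the only domain be $\{0,1\}$. For a strictly positive table $T$, write $\theta_T(x)=T(1\mid x)$ and $h_T(x)=\min_yc_T(x,y)$. We consider five conditions.

- **(U)** $\theta_T$ depends on at most one parent.
- **(S)** $c_T$ is submodular, as a function of the parents and the child together.
- **(C)** $h_T$ is constant.
- **(M₀)** $h_T$ and $c_T(\cdot,0)$ are submodular and non-decreasing.
- **(M₁)** $h_T$ and $c_T(\cdot,1)$ are submodular and non-increasing.

Note that $c_T$ and $h_T$ depend on whether we minimise or maximise the probability.

**Theorem 5.1** *Let $\mathcal T$ be a set of strictly positive binary tables, and let roots have arbitrary positive priors.*

*a.* MINPA($\mathcal T$) *is polynomially solvable if all tables satisfy* (U) *or all satisfy* (S)*, and is NP-hard otherwise.*

*b.* MPA($\mathcal T$) *is polynomially solvable if all tables satisfy* (U)*, and is NP-hard otherwise.*

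*c. Each of* MINPA$_0$($\mathcal T$) *and* MPA$_0$($\mathcal T$) *is polynomially solvable if one of the five conditions, for its costs, is satisfied by all tables. It is NP-hard otherwise.*

**Proof.** All functions in $\mathcal W$ are finite. We first show that $\mathcal R$ is tame if and only if they are all submodular. If they are, then all relations in $\mathcal R$ are sublattices. They are preserved by minimum, maximum and median, and MINHOM reduces to minimum cut. If they are not, we fix all but two arguments of some function by large unary costs. This gives $g\in\mathcal W$ with $g(0,1)+g(1,0)<g(0,0)+g(1,1)$. For tame $\mathcal R$, Lemma 4.2 would make $\sqcap$ commutative, with $0\sqcap1=0$ if and only if $1\sqcap0=1$, which is absurd.

*Sufficiency.* Up to unary terms, each function in $\mathcal W$ is an $f_i$ for a topological sort that starts with the terminals. Under (S), all $f_i$ are submodular. Under (U), deleting the irrelevant arcs leaves a forest, so the $f_i$ are modular.

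Now suppose that there are no observations. Under (C), all $f_i$ are constant. Under (M₀), we show by downward induction that they are submodular and non-decreasing. Let $T$ be the table of $V_i$; priors satisfy (M₀) trivially. Since $f_i(x,0)\le f_i(x,1)$, the recurrence for $f_{i-1}$ is unchanged if we replace $c_T$ by the function $\tilde c$ with
$$\tilde c(x,0)=c_T(x,0),\qquad \tilde c(x,1)=h_T(x).$$
Both slices of $\tilde c$ are submodular and non-decreasing. As probabilities sum to one, $c_T(\cdot,1)$ is non-increasing. So is, therefore,
$$\tilde c(x,1)-\tilde c(x,0)=\min\{0,\ c_T(x,1)-c_T(x,0)\}.$$
Hence $\tilde c$ is submodular, and the induction step follows. The case (M₁) is symmetric.

*Two properties of tables.* On a two-dimensional face, let $\theta_T$ take the values $t_{00},t_{01},t_{10},t_{11}$, and consider the affine function
$$q(t)=(t-t_{00})(t-t_{11})-(t-t_{01})(t-t_{10}).$$

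First, if $c_T(\cdot,0)$ and $c_T(\cdot,1)$ are both modular, then (U) holds. Indeed, $q(0)=q(1)=0$ on every face, so $q=0$ and $t_{00}\in\{t_{01},t_{10}\}$. Modularity also gives $\theta_T(x)=\theta_T(0)\prod_j\rho_j^{x_j}$ for some $\rho_j>0$. So at most one $\rho_j$ differs from 1.

Second, for MPA costs, (S) implies (U). Here (S) makes $\theta_T$ non-decreasing, so that $q(t_{01})\le0$. It also gives $q(0)\ge0$ and $q(1)\ge0$. As $0<t_{01}<1$, we get $q=0$, and both slices are modular.

*Necessity.* Suppose that all functions in $\mathcal W$ are submodular. Let $\mathcal B\subseteq\mathcal W$ consist, up to constants, of the cost functions of gadgets whose terminals are unobserved and have uniform priors. Such a gadget can be attached to any distinct variables of another gadget, roots or not, and then adds its function to the cost. The set $\mathcal B$ contains every $h_T$. It is closed under fixing an argument, since a terminal can be turned into an ordinary root with an extreme prior.

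If $\mathcal B$ contains an increasing function of one argument, then attaching many copies of it forces the child of $T$ to 0. Thus $c_T(\cdot,0)\in\mathcal B$. Likewise, a decreasing function of one argument gives $c_T(\cdot,1)\in\mathcal B$.

- If $\mathcal B$ contains neither kind, all its functions are constant, and (C) holds for all tables.
- If it contains only the increasing kind, all its functions are non-decreasing, and (M₀) holds for all tables.
- If it contains only the decreasing kind, (M₁) holds for all tables.

With observations, both slices of $c_T$ lie in $\mathcal B$, and they move in opposite directions. In that case both kinds are present, unless every $\theta_T$ is constant and (U) holds.

It remains to consider the case where both kinds are present. If all slices of all tables are modular, then (U) holds. Otherwise, some face of a slice gives a function $\alpha y+\beta z-Jyz$ in $\mathcal B$, with $J>0$. Take any $T\in\mathcal T$, and let $M$ exceed the difference between any two of its costs. Attach $N$ copies of this function to the child $y$ of $T$ and a new terminal $z$. Then attach copies of the two unary functions to $y$, until the coefficient of $y$ in the attached costs lies strictly between $M$ and $NJ-M$. This is possible once $NJ-2M$ exceeds the step of both unary functions.

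The optimal $y$ now always equals $z$. The gadget's cost function is therefore $c_T(x,z)$ plus a function of $z$, and (S) holds. □

The theorem covers familiar families. A *noisy-OR* table has $T(0\mid x)=q_0\prod_jq_j^{x_j}$, with $0<q_0<1$ and $0<q_j\le1$. An *inhibitory logistic* table has $T(1\mid x)=1/(1+r_0\prod_jr_j^{x_j})$, with $r_0>0$ and $r_j\ge1$.

**Corollary 5.2** *With tables written in full, the MinPA problem with observations is polynomially solvable for inhibitory logistic networks, and for noisy-OR networks whose underlying undirected graph is bipartite.*

**Proof.** Let $s(x)$ denote an affine function with non-negative coefficients for the $x_j$. A concave function of $s(x)$ is submodular, and so is $-y\,s(x)$. An inhibitory logistic table has MinPA costs $(1-y)s-\log(1+2^s)$, and so satisfies (S).

In a bipartite noisy-OR network, negate all variables on one side. Each table then has either its child or all its parents negated. In the first case, $c_T(x,1)=-s$ and $c_T(x,0)=\log(1-2^{-s})$. Both are submodular and their difference is non-increasing, so (S) holds. The second case arises from the first by negating all arguments, which preserves submodularity. □

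The corollary applies to noisy-OR networks of any depth and treewidth whose arcs join consecutive layers.

Theorem 5.1 also shows that the two problems without observations are incomparable. The inhibitory logistic table with $\theta=\frac23,\frac12,\frac13$ for $x_1+x_2=0,1,2$ makes MINPA$_0$ polynomial and MPA$_0$ NP-hard. The table with $\theta=\frac14,\frac12,\frac12$ does the opposite: it satisfies (M₀) for the MPA costs, and none of the five conditions for the MinPA costs.

### 5.2 Larger domains

For valued constraints with all unary costs, tractability can be decided by searching for a few operations [7]. Networks behave differently. The next proof adapts the idea of letting the runs of a weighted automaton check a counter machine [12].

**Proposition 5.3** *Unless* P = NP*, no algorithm decides, given finite domains and a finite set $\mathcal T$ of tables over them, with zero entries allowed, whether* MPA$_0$($\mathcal T$) *is polynomially solvable.*

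**Proof.** Consider a two-counter machine whose transitions increment a counter, decrement a positive counter, test counters for zero, or do nothing. A single transition leaves the initial state, and it tests both counters. A single *final* transition enters the final state, which no transition leaves. It is undecidable whether some run leads from the initial to the final state and ends with both counters zero [13]. We call such a run accepting.

Let $\eta(e)$ be 1 if $e$ is the final transition and 0 otherwise. Let $\delta_j(e)$ be the change that $e$ makes to counter $j$. The *checks* of $e$ are the following pairs $(\ell,\beta)$:

- $(\eta,1)$ and $(-\eta,-1)$, always;
- $(\delta_j,0)$ and $(-\delta_j,0)$, if $e$ tests counter $j$;
- $(-\delta_j,1)$, if $e$ decrements counter $j$.

Consider a rooted tree whose edges are labelled by consecutive transitions, starting from the initial state. An edge *passes* $(\ell,\beta)$ if the sum of $\ell$ over this edge and all edges below it is at least $\beta$. An accepting run, seen as a path, passes all its checks.

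Conversely, suppose that a tree with at least one edge passes all its checks. The checks on $\eta$ force each branch at the root to be a path that ends with the final transition. Define counter $j$ before an edge as minus the sum of $\delta_j$ from that edge onwards. The other checks then make the path an accepting run.

We use the domain $\{0,1\}$ and one further domain for each state. The latter consists of a value $*$, a value for each of the seven functions $\ell\in\{\mathbf 0,\pm\eta,\pm\delta_1,\pm\delta_2\}$, and 64 *idle* values. A *move of weight $w$* is an entry $2^{-w}/32$, which has cost $5+w$.

Each transition $e$ gives a table with one parent, from the domain of its source to that of its target. Its moves are:

- $*\to*$, of weight 0;
- $\ell\to\ell$, of weight $\ell(e)$, for each $\ell$;
- $*\to\ell$, of weight $\ell(e)-\beta$, for each check $(\ell,\beta)$ of $e$.

One further table has two binary parents and a child in the domain of the initial state. If the parents agree, it moves to $*$ with weight 0 and to $\eta$ with weight $-1$. If they differ, it moves to $\mathbf 0$ with weight $-1$.

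All weights lie in $\{-1,0,1\}$, and a row has at most seven moves, so their probabilities sum to less than one. The rest of each row is spread evenly over the idle values; rows for idle parent values have no moves. An idle entry is at most $\frac1{64}$, while a move is at least $\frac1{64}$. Since every other row has a move, idle values never help below a variable with two parents.

In a network over these tables, all binary variables are roots. The other variables form trees, each of which is a separate component or hangs from two binary parents. Consider a tree of the second kind. If the parents differ, its least weight is $-1$. If they agree, the value $\eta$ at the top gives the number of final edges minus one. The value $*$ gives the least total of the quantities "sum of $\ell$, minus $\beta$" over a possibly empty set of checks at pairwise incomparable edges. The least weight is therefore 0 if the tree has an edge and passes all checks, and at most $-1$ otherwise.

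If an accepting run exists, its path rewards disagreement of the two parents, and we can encode MAX-CUT. If none exists, no tree rewards disagreement. The problem is then solved by dynamic programming on the trees, followed by a minimum cut, with costs rounded as in Theorem 4.7. □

## 6 CONCLUSIONS

We have shown that, with free priors, every set of tables over finitely many finite domains makes each of the MinPA and MPA problems either polynomially solvable or NP-hard. For strictly positive binary tables, the tractable cases can be read off from the tables. With observations, the MPA problem is then easy only on forests, unless P = NP, while the MinPA problem has a further submodular class. Without observations, three more conditions appear, and the two problems are incomparable.

Our hardness proofs depend on the freedom to choose priors, and we make no claim about networks whose priors are prescribed as well. We also leave open whether the border for the MinPA problem is decidable on larger domains. The proof of Proposition 5.3 relies on zero entries, which that problem cannot exploit.

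## REFERENCES

[1] S.E. Shimony, 'Finding MAPs for belief networks is NP-hard', *Artificial Intelligence*, **68**, 399–410, (1994).

[2] H.L. Bodlaender, F. van den Eijkhof, and L.C. van der Gaag, 'On the complexity of the MPA problem in probabilistic networks', in *Proceedings of ECAI*, (2002).

[3] J. Kwisthout, 'Most probable explanations in Bayesian networks: complexity and tractability', *International Journal of Approximate Reasoning*, **52**, 1452–1469, (2011).

[4] F.G. Cozman and D.D. Mauá, 'The complexity of Bayesian networks specified by propositional and relational languages', *Artificial Intelligence*, **262**, 96–141, (2018).

[5] D.A. Cohen, M.C. Cooper, P.G. Jeavons, and A.A. Krokhin, 'The complexity of soft constraint satisfaction', *Artificial Intelligence*, **170**, 983–1016, (2006).

[6] R. Takhanov, 'A dichotomy theorem for the general minimum cost homomorphism problem', in *Proceedings of STACS*, (2010). arXiv:0708.3226.

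[7] V. Kolmogorov and S. Živný, 'The complexity of conservative valued CSPs', *Journal of the ACM*, **60**, (2013). arXiv:1110.2809.

[8] V. Kolmogorov, A. Krokhin, and M. Rolínek, 'The complexity of general-valued CSPs', *SIAM Journal on Computing*, **46**, 1087–1110, (2017).

[9] K.A. Baker and A.F. Pixley, 'Polynomial interpolation and the Chinese remainder theorem for algebraic systems', *Mathematische Zeitschrift*, **143**, 165–174, (1975).

[10] V. Kolmogorov, J. Thapper, and S. Živný, 'The power of linear programming for general-valued CSPs', *SIAM Journal on Computing*, **44**, 1–36, (2015).

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] S. Almagor, U. Boker, and O. Kupferman, 'What's decidable about weighted automata?', in *Proceedings of ATVA*, (2011).

[13] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
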